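# Properly learning noisy evolutionary trees with ordered leaves, without rank assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a $k$-state Markov evolutionary tree from independent samples of its $n$ leaves. Suppose that $k$ and the arity of the tree are constants, that every transition probability is at least a constant $\gamma>0$, and that the left-to-right order of the leaves is known. We give an $\exp(\mathrm{polylog}(n/\epsilon))$ time algorithm which outputs a tree and transition matrices of the same kind, within KL divergence $\epsilon$ of the target. The tree is unknown, the matrices may be singular, and neither has to be identifiable. The order may be replaced by any quasi-polynomial list of sets that includes the leaf set of every subtree. With no side information, the running time is governed by the number of such sets that are statistically plausible, which can be exponential. Finally, statistical query algorithms need $n^{\Omega(\log n)}$ time for ordered trees, already with four states and inverse-polynomial $\epsilon$.

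## 1 Introduction

**1.1 Framework and motivation.** A mixture of product distributions has one hidden variable, to which all observed variables are attached. Allowing hidden variables to have hidden children gives the *Markov evolutionary tree*, or latent tree model.

Fix integers $k,\Delta\ge2$ and a rational $0<\gamma\le1/k$. All implied constants may depend on these three numbers.

**Definition 1** *A* model *on $U\subseteq[n]$ is a rooted tree with leaf set $U$, each internal vertex having between $2$ and $\Delta$ children, together with a $k\times k$ stochastic matrix $P_u$ for every vertex $u$. All entries are at least $\gamma$. The root has a fictitious parent whose state is uniform on $[k]$. The state $H_u$ of $u$ is drawn from the row of $P_u$ indexed by the state of its parent. Only the leaf states $X_i=H_i$ are observed.*

*The set $A_u$ of leaves below $u$ is a* cluster. *The model is* ordered *if every cluster is an interval.*

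We use the framework of Kearns et al. [14]. The learner receives samples from the leaf distribution $p$ of an unknown model on $[n]$ and must output $\theta$ with $\mathrm{KL}(p\|\theta)\le\epsilon$. It is *proper* if $\theta$ is itself a model. Ordered models describe sequences with an unknown hierarchical grouping, and there are exponentially many possible trees.

**1.2 Related work.** Feldman, O'Donnell and Servedio [8] learn $k$-state trees with a star topology in polynomial time for constant $k$. Chen and Moitra [4] improved the exponent for binary observations. Cryan, Goldberg and Goldberg [5] learn two-state trees of arbitrary topology. It is observed in [8] that these two settings are incomparable, and that rank deficiency is the main difficulty beyond two states.

For $k$ states on general trees, Mossel and Roch [18] give a polynomial time proper algorithm when the determinants of the matrices are bounded away from $0$ and $1$. Spectral methods [1, 11] also need rank conditions. Some assumption is unavoidable, since singular four-state models encode parity with noise even on a known tree [18]. That construction uses transition probabilities equal to zero. For hidden Markov models, conditional queries provide a way around it [12, 17], but we allow only ordinary samples.

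Positivity does not make the problem local. Correlations decay along paths, but in a balanced tree all paths are short. Koehler and Mossel [15] study complete trees of large constant arity with one singular matrix on all edges. They show that the root can be recoverable while being uncorrelated with every polynomial of degree $n^c$ in the leaves. They also recover the tree in that homogeneous setting.

**1.3 Our results.** We show that singular matrices are not an obstacle to quasi-polynomial learning of ordered models. Write $\lambda=\ln(n/\epsilon)$, where $n\ge3$ and $\epsilon,\delta\le1/2$.

**Theorem 1** *Fix $k,\Delta,\gamma$. Given samples from an ordered model $p$ on $[n]$, one can find, with probability $1-\delta$, an ordered model $\theta$ with $\mathrm{KL}(p\|\theta)\le\epsilon$ in time $\exp(O(\lambda^{2k+14}))\log(1/\delta)$.*

The output satisfies the same bounds $k,\Delta,\gamma$ as the target. Theorem 1 is a case of the following result.

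**Theorem 2** *Fix $k,\Delta,\gamma$. Given samples from a model $p$ on $[n]$ and a family $\mathcal C$ containing all its clusters, one can find, with probability $1-\delta$, a model $\theta$ with clusters in $\mathcal C$ and $\mathrm{KL}(p\|\theta)\le\epsilon$ in time*
$$|\mathcal C|^{O(\lambda^7)}\exp(O(\lambda^{2k+14}))\log(1/\delta).$$

For example, $\mathcal C$ may consist of all rectangles in an image. It may also consist of all symmetric differences of polylogarithmically many clusters of an imperfect guide tree.

The algorithm can also generate its own family. Let $p^{(t)}$ be the marginal of $p$ on $[t]$. Call $U\subseteq[t]$ *plausible* if it is a cluster of some model $\theta$ on $[t]$ with $\mathrm{KL}(p^{(t)}\|\theta)\le\epsilon$. Let $\mathrm{amb}(p,\epsilon)$ be the maximum over $t$ of the number of plausible sets.

**Theorem 3** *Fix $k,\Delta,\gamma$. Given only samples from a model $p$ on $[n]$, one can find, with probability $1-\delta$, a model $\theta$ with $\mathrm{KL}(p\|\theta)\le\epsilon$ within the time bound of Theorem 2, with $\mathrm{amb}(p,\epsilon)$ in place of $|\mathcal C|$.*

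If each $p^{(t)}$ determines its unrooted topology at accuracy $\epsilon$, then $\mathrm{amb}(p,\epsilon)=O(n)$. In general this quantity can be exponential, so we do not obtain a quasi-polynomial bound for every unknown tree.

Theorem 6 shows that no statistical query algorithm achieves polynomial time in Theorem 1. Our results do not subsume [8], which allows unbounded arity and zero probabilities on a star.

## 2 Overview of our approach

**2.1 The GAP algorithm.** Our algorithm is called GAP, for GRAFT AND PRUNE. It keeps a list of models for each candidate cluster. Larger models are made by placing smaller ones under a new root. A model is pruned if another has higher likelihood and interacts with the remaining leaves in almost the same way. This interaction is described by polylogarithmically many numbers, so the lists stay short.

Gridding a few parameters and selecting by likelihood follow [8]. Dynamic programming over prescribed clusters is standard in parsing and phylogenetics [3, 16]. Pruning by low-order moments appears in [6].

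**2.2 Testing an interaction.** The difficulty is to decide whether two interactions are almost the same. They might differ only on a complicated function of the remaining leaves, as happens with noisy parity.

We insert the leaves one at a time. The lists for the first $t-1$ leaves supply an approximately sufficient statistic for each true cluster. We prove that any difference can be detected using a few of these statistics and the new leaf. The proof adapts the Efron–Stein decomposition [7] to a hierarchy of statistics, and shows that terms involving many vertices are damped by noise. This use of noise is related to the "bounded independence plus noise" method [9, 10].

**2.3 Why errors do not accumulate.** That argument turns very accurate statistics into much less accurate tests. Repeating such a loss $n$ times would be fatal. We therefore prove an amplification lemma: if every cluster has tests with error a small multiple of $1/n$, then products of these tests achieve any smaller error. Its proof is an expansion in differences, in the spirit of Smolyak's formula [19]. As a result, every round runs at the same accuracy.

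**2.4 Outline.** Section 3 states the two technical theorems. Section 4 explains how to generate candidate clusters, and Section 5 gives the lower bound. The algorithm appears in Appendix A and the proofs in Appendices B through G.

## 3 The GAP Algorithm

We write $\|\cdot\|$ for the $\ell_1$ norm. In any model, each state has probability at least $\gamma$ at each vertex.

The marginal $p^{(t)}$ is a model on $[t]$. Its tree $T^{(t)}$ is obtained by restricting to these leaves and suppressing vertices with one child, multiplying the matrices along suppressed paths. Its clusters are the nonempty sets $A_u\cap[t]$. A cluster of $T^{(t)}$ that avoids $t$ is also a cluster of $T^{(t-1)}$, with the same law given the state of its top vertex.

**3.1 Messages, scores and sketches.** Let $\theta$ be a model on $U$. Let $\ell_\theta(x)\in\mathbf R^k$ list the probabilities of $x$ given each state of the fictitious parent. Their average is $\theta(x)$, and each is at least $\gamma$ times any other. For $X\sim p$ we use three quantities.

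- The *message* $w_\theta(x)=\ell_\theta(x)/\|\ell_\theta(x)\|$ is a probability vector with entries at least $\gamma/k$.
- The *score* of $\theta$ is $\mathbf E\ln\theta(X_U)$.
- The *sketch* $N_\theta$ is the vector of counts in $d$ independent draws from $w_\theta(X_U)$, for a parameter $d$.

To *graft* $\theta$ at a vertex $v$ with cluster $U$ is to replace the subtree at $v$, including $P_v$, by $\theta$. Up to a small error, the resulting expected log-likelihood depends on $\theta$ only through its score and the joint law of its sketch with the other leaves.

**3.2 Libraries.** A *statistic on $U$* is a function of $X_U$, and we call $U$ its support. Let $u$ be a vertex of $T^{(t-1)}$, and let $e_u$ be the conditional law of $X_{[t-1]\setminus A_u}$ given $X_{A_u}$. The *loss* of a statistic $\Phi$ on $A_u$ is
$$\mathrm{loss}(\Phi)=\mathbf E\,\big\|e_u-\mathbf E[e_u\mid\Phi]\big\|.$$

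A *library* for round $t$ is a set of statistics supported in $[t]$ that includes $X_1,\dots,X_t$. It is *$\alpha$-good* if, for each vertex $u$ of $T^{(t-1)}$, it contains a statistic on $A_u$ of loss at most $\alpha$. For $t=1$ this condition is vacuous.

Our main technical theorem says that a good library detects all interactions. The required $\alpha$ does not depend on the target error $\xi$.

**Theorem 4** *There is $\alpha=\exp(-O(\log^2n))$ such that, for every $0<\xi<1/2$, there are $s,K\ge1$ with $s,\ln K=O(\log n\cdot\log^3(n/\xi))$ and the following property.*

*Suppose the library for round $t$ is $\alpha$-good. Let $v$ be a vertex of $T^{(t)}$, let $G$ be the state of its parent, and let $B=[t]\setminus A_v$. For $c\in\mathbf R^k$ put $\omega=\sum_ac_a\,\mathrm{Law}(X_B\mid G=a)$. Then*
$$\|\omega\|\le K\max_\psi\|\psi(\omega)\|+\xi\|c\|.$$
*Here $\psi$ ranges over tuples of at most $s$ library statistics supported in $B$, and $\psi(\omega)$ is the image of the signed measure $\omega$.*

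**3.3 One round.** Round $t$ compares sketches against the tuples in Theorem 4. The rounded messages of the surviving models form the next library. The accuracy parameter $\eta$ is fixed in Appendix A.

**Theorem 5** *Suppose that in round $t$ the library is $\alpha$-good, all estimates have the prescribed accuracy, and every cluster of $T^{(t)}$ is processed, with its true partition among those tried.*

*Then for each vertex $v$ of $T^{(t)}$, the list for $A_v$ contains a model whose grafting into $p^{(t)}$ at $v$ gives a model $p'$ with $\mathrm{KL}(p^{(t)}\|p')\le6n\eta$. Moreover, the next library is $\alpha$-good.*

## 4 Generating the Candidate Clusters

Every cluster of $T^{(t)}$ is $\{t\}$, a cluster of $T^{(t-1)}$, or such a cluster with $t$ added. A family that suffices for one round therefore yields a family of about twice the size for the next.

To stop this growth, we rerun the round once for each candidate $U$, forcing $U$ to be a cluster. We discard $U$ if the best score drops noticeably. True clusters survive, and every survivor is plausible. This gives Theorem 3; the details are in Appendix F.

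## 5 Hardness of Learning Ordered Trees

A *statistical query* algorithm [13] accesses $p$ only through expectations of $[-1,1]$-valued functions, each reported to within a given tolerance. GAP is such an algorithm.

**Theorem 6** *Let $k=4$, $\Delta=2$, $\gamma=1/8$ and $\epsilon=n^{-9}$. For large $n$, any statistical query algorithm of tolerance $\tau$ that learns ordered models to KL divergence $\epsilon$ with probability $2/3$ makes at least $\tau^2n^{\Omega(\log n)}$ queries. This holds even for improper algorithms.*

An ordered tree can join any $\log n$ leaves using $O(\log n)$ edges. It can therefore hide a sparse parity with inverse-polynomial bias. The proof in Appendix G combines the parity construction of [18] with the counting argument of [2].

## 6 Conclusions and Future Work

For constant $k$, $\Delta$ and $\gamma$, ordered evolutionary trees can be learned properly in quasi-polynomial time, whatever the ranks of their matrices.

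The main question left open is whether the dependence on $\mathrm{amb}(p,\epsilon)$ can be removed from Theorem 3. The obstacle is that a marginal may fit exponentially many trees, which a single further leaf then distinguishes. It would also be interesting to allow unbounded arity, and to reduce the time in Theorem 1 to $n^{O(\log n)}$ for inverse-polynomial $\epsilon$.

## A Algorithm GAP

**Parameters.** Take $\alpha$ from Theorem 4. Choose $\eta=\exp(-O(\lambda^2))$ so that
$$14n\eta\le\epsilon,\qquad 4\sqrt{12n\eta}+4\eta/\gamma\le\alpha.\tag{1}$$
Let $d$ be the least integer with $(k/\gamma)(1-\gamma/k)^d\le\eta/4$. A sketch takes at most $D=(d+1)^k$ values. Put $\xi=\eta/(4d)$, take $s,K$ from Theorem 4, and set
$$\tau=\frac{\eta}{6dDK},\qquad M=(1+D/\tau)^{kD}.$$

Let $\mathcal P$ be a set of $O(1/\eta)^{k^2}$ stochastic matrices with entries at least $\gamma$ which approximates every such matrix entrywise within a factor $e^{\pm\eta}$. It suffices to take rows $\gamma\mathbf 1+(1-k\gamma)y$, with $y$ on a grid in the probability simplex.

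For models $\theta,\theta'$ on $U$, define
$$\mathrm{dist}(\theta,\theta')=\max_\psi\|\mathrm{Law}(N_\theta,\psi)-\mathrm{Law}(N_{\theta'},\psi)\|.$$
Here $\psi$ ranges over tuples of at most $s$ library statistics with supports disjoint from $U$, including the empty tuple.

**Round $t$**, for $t=1,\dots,n$, takes a family $\mathcal C_t$ of nonempty subsets of $[t]$. Its library consists of $X_1,\dots,X_t$ and the messages of all models listed in round $t-1$, with entries rounded down to multiples of $\eta$. For each $U\in\mathcal C_t$, in order of increasing size, do the following.

1. *Graft.* If $|U|=1$, the candidates are the one-vertex models with matrix in $\mathcal P$. Otherwise, try every partition of $U$ into between $2$ and $\Delta$ members of $\mathcal C_t$. For every choice of one listed model per part and one matrix in $\mathcal P$, place the models under a new root with that matrix.
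2. *Estimate.* Using fresh samples, estimate all scores within $\eta/4$ and all distances within $\tau$.
3. *Prune.* Scan the candidates by decreasing estimated score. Add one to the list for $U$ if its estimated distance from every model already on that list exceeds $2\tau$.
4. If the list has more than $M$ members, empty it.

After round $n$, output the listed model on $[n]$ with the highest estimated score.

## B Hierarchies of statistics

Until Section D.3 we work in $T^{(t-1)}$ and write $p$ for $p^{(t-1)}$. We write $p_u$ for the marginal on $A_u$. Markov kernels act on measures from the right and on functions from the left.

**Lemma 7**

*(a) If $\mathbf E\|e_u-f(\Phi)\|\le a$ for some function $f$, then $\mathrm{loss}(\Phi)\le2a$.*

*(b) Let $Y=(\Phi_z)_z$ consist of one statistic on $A_z$ for each child $z$ of $u$. Then $\mathrm{loss}(Y)\le2\sum_z\mathrm{loss}(\Phi_z)$.*

**Proof:** For (a), Jensen's inequality gives $\mathbf E\|\mathbf E[e_u\mid\Phi]-f(\Phi)\|\le a$. Now use the triangle inequality.

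For (b), let $\hat R_\Phi$ resample the support of $\Phi$ from its law under $p$ given $\Phi$. Then $\mathrm{loss}(\Phi)=\|p-p\hat R_\Phi\|$. Put $p'=p\prod_z\hat R_{\Phi_z}$. Kernels do not increase the norm, so
$$\|p-p'\|\le\sum_z\mathrm{loss}(\Phi_z).\tag{2}$$
Both $p'$ and $p\hat R_Y$ retain the joint law of $Y$ and the leaves outside $A_u$, and both generate $X_{A_u}$ from $Y$ alone. Their distance therefore equals the distance between their marginals on $A_u$. These marginals are $p'_u$ and $p_u$, so the distance is at most $\|p-p'\|$. ∎

A *hierarchy* below $v$ assigns a statistic $\Phi_u$ on $A_u$ to every vertex $u$ in the subtree of $v$. At a leaf, $\Phi_i=X_i$. At an internal vertex, $\Phi_u$ is a function of the tuple $Y_u$ of its children's statistics.

A hierarchy defines a distribution $q_u$ on $[k]^{A_u}$. First draw $\Phi_u$ according to $p$. Then, moving downward, draw each $Y_z$ from its law under $p$ given $\Phi_z$. Since $p$ has full support, so does $q_u$.

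Library statistics need not be nested in this way. The next lemma constructs a hierarchy, for the analysis only, whose top levels can be read from the library.

**Lemma 8** *Let $m\ge1$ and $\sigma\le1/(4\Delta)$, and suppose the library is $\sigma^{m+2}$-good. Below any vertex $v$ there is a hierarchy such that:*

1. *$\|p_u-q_u\|\le4n\sigma$ for all $u$;*
2. *if $u$ has depth at most $m$ below $v$, then $\Phi_u$ agrees with a function of one library statistic on $A_u$, except with probability $5\Delta k^2\sigma$.*

**Proof:** We work upward, ensuring that $\mathrm{loss}(\Phi_u)\le2\sigma^{i+1}$ at depth $i$. At leaves, and at depths greater than $m$, take $\Phi_u=X_{A_u}$.

Let $u$ be internal, at depth $i\le m$. Choose a library statistic $\psi$ on $A_u$ of loss at most $\sigma^{m+2}$. Lemma 7 gives $\mathrm{loss}(Y_u)\le4\Delta\sigma^{i+2}$. Thus $e'=\mathbf E[e_u\mid Y_u]$ and $e''=\mathbf E[e_u\mid\psi]$ satisfy
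$$\mathbf E\|e'-e''\|\le5\Delta\sigma^{i+2}.$$

Both lie in the span of the $k$ laws of the outside leaves given $H_u$. Choose an Auerbach basis of this space, so that coordinates satisfy $\max_j|y_j|\le\|y\|\le\sum_j|y_j|$. A randomly shifted grid of side $\sigma^{i+1}/k$ has cells of diameter at most $\sigma^{i+1}$. It separates $y$ from $y'$ with probability at most $k^2\|y-y'\|/\sigma^{i+1}$.

Fix a shift that separates $e'$ from $e''$ with probability at most $5\Delta k^2\sigma$, and let $\Phi_u$ be the cell of $e'$. This gives property 2. Also
$$\mathrm{loss}(\Phi_u)\le\mathrm{loss}(Y_u)+\sigma^{i+1}\le2\sigma^{i+1}.$$

For property 1, apply (2) and then replace each $p_z(\cdot\mid\Phi_z)$ by $q_z(\cdot\mid\Phi_z)$. Since $\Phi_z$ has the same law under $p_z$ and $q_z$,
$$\|p_u-q_u\|\le\sum_{z\text{ child of }u}\big(\mathrm{loss}(\Phi_z)+\|p_z-q_z\|\big).$$
There are fewer than $2n$ vertices, each with loss at most $2\sigma$. ∎

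## C Noise damps large subtrees

Fix a hierarchy below $v$ with $\|p_u-q_u\|\le\zeta$ for all $u$. Let $\nu_{u,b}$ be the law of $X_{A_u}$ given $H_u=b$, and put $\mu_{u,a}=\sum_bP_u(a,b)\nu_{u,b}$. For internal $u$ we have $\nu_{u,b}=\bigotimes_z\mu_{z,b}$, where $z$ ranges over its children.

**C.1 A decomposition.** For internal $z$, let $R_z$ resample $X_{A_z}$ from $q_z(\cdot\mid\Phi_z)$. If $z$ lies in the subtree of $u$, this is conditional expectation in $L^2(q_u)$ given $\Phi_z$ and the coordinates outside $A_z$. These operators commute. Indeed, incomparable vertices act on disjoint coordinates, and comparable vertices give nested $\sigma$-fields.

For a set $S$ of internal vertices of the subtree of $u$, put
$$\Pi_S=\prod_{z\in S}(I-R_z)\prod_{z\notin S}R_z,$$
with both products over internal vertices of that subtree. These are mutually orthogonal projections in $L^2(q_u)$, and they sum to $I$.

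If $z'$ is an ancestor of $z$, then $R_{z'}(I-R_z)=0$. So $\Pi_S=0$ unless $S$ is empty or is a connected set containing $u$. Call such sets *shapes*. A breadth-first encoding shows that at most $2^{\Delta j+1}$ shapes have size at most $j$.

Write $\omega_S=\omega\Pi_S$, $f_S=\Pi_Sf$ and $\Pi_{\le m}=\sum_{|S|\le m}\Pi_S$. The following facts follow from the definition.

- $\|\omega_S\|\le2^{|S|}\|\omega\|$ and $\|f_S\|_\infty\le2^{|S|}\|f\|_\infty$.
- If $S\ne\emptyset$ then $(q_u)_S=0$, so $\|(p_u)_S\|\le2^{|S|}\zeta$.
- $\omega_\emptyset$ depends only on the law of $\Phi_u$ under $\omega$, and $\omega_{\{u\}}$ only on that of $Y_u$.
- If $|S|\ge2$, then $\Pi_S=\bigotimes_z\Pi_{S_z}$, where $S_z$ is the part of $S$ in the subtree of the child $z$. The product with every $S_z$ empty is $\Pi_\emptyset+\Pi_{\{u\}}$. At a leaf, $\Pi_\emptyset=I$.
- Multiplication by a function of $\Phi_u$ commutes with $\Pi_S$.
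- The product $f_Sf_{S'}$ has components only on shapes contained in $S\cup S'$, since it is fixed by every other $R_z$.

Put $\beta=\gamma^2$ and $\rho=1-\beta\ge3/4$.

**Proposition 9** *There is a constant $C_0$ such that, if $m\ge1$ and $\zeta\le C_0^{-m}$, then for all $b$,*
$$\|\nu_{v,b}-\nu_{v,b}\Pi_{\le m}\|\le(1+3\rho^m/\gamma)^n-1.$$

**C.2 Proof of Proposition 9.**

**(1) Removing some noise.** We define measures recursively. At a leaf put $\tilde\mu_{u,a}=\mu_{u,a}$. At an internal vertex put
$$\tilde\nu_{u,b}=\bigotimes_z\tilde\mu_{z,b},\qquad \tilde p_u=\sum_b\Pr[H_u=b]\,\tilde\nu_{u,b},\qquad r_a(\phi)=\frac{\mu_{u,a}(\Phi_u=\phi)}{p(\Phi_u=\phi)},$$
and define $\tilde\mu_{u,a}$ by
$$\rho\,\tilde\mu_{u,a}=\sum_bP_u(a,b)\,\tilde\nu_{u,b}-\beta\,r_a(\Phi_u)\,\tilde p_u.\tag{3}$$

We claim that $\tilde\mu_{u,a}$ is a probability measure under which $\Phi_u$ has the same law as under $\mu_{u,a}$. Assume this for the children. The sum in (3) is at least $\gamma\tilde p_u$ pointwise, and $r_a\le1/\gamma$, so (3) is nonnegative. Also, $Y_u$ has the same law under $\tilde\nu_{u,b}$ and $\nu_{u,b}$. Hence both the sum in (3) and $r_a(\Phi_u)\tilde p_u$ give $\Phi_u$ its law under $\mu_{u,a}$. This proves the claim.

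**(2) The effect on components.** We show by induction that
$$\|(\mu_{u,a})_S-\rho^{|S|}(\tilde\mu_{u,a})_S\|\le(4\Delta)^{|S|}\zeta.\tag{4}$$
For $S=\emptyset$ the left side is zero. For $S\ne\emptyset$ we first note that
$$\|(\nu_{u,b})_S-\rho^{|S|-1}(\tilde\nu_{u,b})_S\|\le\tfrac14(4\Delta)^{|S|}\zeta.\tag{5}$$
If $S=\{u\}$, the left side is zero. Otherwise, replace the tensor factors one at a time, using (4) for the children. The factor for $z$ has norm at most $2^{|S_z|}$, so each of the at most $\Delta$ replacements costs at most $(4\Delta)^{|S|-1}\zeta$.

Averaging (5) over the law of $H_u$ and using $\|(p_u)_S\|\le2^{|S|}\zeta$ gives
$$\rho^{|S|-1}\|(\tilde p_u)_S\|\le\tfrac12(4\Delta)^{|S|}\zeta.\tag{6}$$
Now apply $\Pi_S$ to (3) and multiply by $\rho^{|S|-1}$. Since $\beta r_a\le1$, (5) and (6) imply (4).

**(3) Shapes of intermediate size.** Let $\mathcal S$ be any family of shapes with $m<|S|\le\Delta m+1$. We claim that
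$$\Big\|\sum_{S\in\mathcal S}(\nu_{u,b})_S\Big\|\le3\rho^m/\gamma.\tag{7}$$
Take $\|f\|_\infty\le1$ and set $g=\sum_{S\in\mathcal S}\rho^{|S|-1}f_S$. Then $\|g\|_\infty\le2^{O(m)}$, and orthogonality gives $\langle q_u,g^2\rangle\le\rho^{2m}$.

The components of $g^2$ have size at most $2\Delta m+2$, and $(\tilde p_u)_\emptyset=q_u$. So (6) gives
$$\langle\tilde p_u,g^2\rangle\le\rho^{2m}+2^{O(m)}\zeta.$$
Since $\tilde\nu_{u,b}$ is a probability measure bounded by $\tilde p_u/\gamma$, (5) and Cauchy–Schwarz give
$$\sum_{S\in\mathcal S}\langle(\nu_{u,b})_S,f\rangle\le\langle\tilde\nu_{u,b},g\rangle+2^{O(m)}\zeta\le\sqrt{\langle\tilde p_u,g^2\rangle/\gamma}+2^{O(m)}\zeta.$$
For large $C_0$, both terms $2^{O(m)}\zeta$ are at most $\rho^{2m}$. This proves (7).

**(4) Summing over the tree.** Let $\kappa_u=\max_b\|\nu_{u,b}-\nu_{u,b}\Pi_{\le m}\|$, which is zero at leaves. By convexity, $\kappa_u$ also bounds the corresponding error for $\mu_{u,a}$. Thus $\nu_{u,b}$ is within $\prod_z(1+\kappa_z)-1$ of
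$$\bigotimes_z\mu_{z,b}\Pi_{\le m}=\nu_{u,b}\Pi_{\le m}+\sum_{S\in\mathcal S}(\nu_{u,b})_S.$$
Here $\mathcal S$ consists of the shapes with $|S|>m$ and every $|S_z|\le m$. By (7),
$$1+\kappa_u\le(1+3\rho^m/\gamma)\prod_z(1+\kappa_z).$$
There are fewer than $n$ internal vertices, and the proposition follows. ∎

## D Proof of Theorem 4

A *probe of order $s$* on $A$ is a Markov kernel on $[k]^A$ that depends on its input only through at most $s$ library statistics supported in $A$. A *reconstruction* of order $s$ is a linear combination of such probes. Its *weight* is the sum of the absolute values of the coefficients. Under tensor products, orders add and weights multiply.

**D.1 Coarse reconstructions.** Put $\delta_0=1/(12\Delta n)$.

**Lemma 10** *There is $\alpha=\exp(-O(\log^2n))$ such that, if the library is $\alpha$-good, every vertex $v$ has a reconstruction $\Lambda_v$ on $A_v$ with*
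$$\max_b\|\nu_{v,b}\Lambda_v-\nu_{v,b}\|\le\delta_0.$$
*Its order is at most $s_0=O(\log n)$, its weight is at most $K_0=n^{O(1)}$, and its coefficients sum to $1$. At a leaf it is the identity.*

**Proof:** Choose $m=O(\log n)$ so that the bound in Proposition 9 is at most $\delta_0/2$. Take $\sigma\le C_0^{-m}/(4\Delta n)$ and $\alpha=\sigma^{m+2}$, and use the hierarchy from Lemma 8.

Expand the factors $I-R_z$ in $\Pi_{\le m}$. This gives a combination of products of the $R_z$, with weight $K_0=2^{O(m)}$ and coefficient sum $1$. Each product equals the product of its topmost factors. It therefore reads only statistics $\Phi_u$ where $u$ is $v$ or a child of a vertex in a shape of size at most $m$. There are at most $s_0=\Delta m+1$ such vertices, all of depth at most $m$.

Replace each statistic read by its library approximation, defining the kernel arbitrarily on impossible values. Since $\nu_{v,b}\le p_v/\gamma$, the additional error is at most $2K_0s_0\cdot5\Delta k^2\sigma/\gamma$. This is at most $\delta_0/2$ for a suitable $\sigma=n^{-O(1)}$. ∎

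**D.2 Amplification.**

**Lemma 11** *Assume the conclusion of Lemma 10, and let $j,L\ge1$. Every vertex $v$ has a reconstruction $\Lambda_v^*$ of order at most $\Delta jLs_0$ and weight at most $(4nK_0)^{\Delta jL}$ with the following property. For every $b$, the marginals of $\nu_{v,b}\Lambda_v^*$ and $\nu_{v,b}$ on the leaves of depth at most $L$ below $v$ are within $2^{-j}$.*

**Proof:** For internal $u$ put $\partial_u=\bigotimes_z\Lambda_z-\Lambda_u$, where $z$ ranges over the children of $u$. Its coefficients sum to zero, and
$$\|\nu_{u,b}\partial_u\|\le(1+\delta_0)^\Delta-1+\delta_0\le3\Delta\delta_0=\frac1{4n}.$$

Let $J$ be an antichain of internal vertices in the subtree of $v$. Let $\mathrm{side}(J)$ consist of the topmost vertices of this subtree that are incomparable with every member of $J$. In particular, $\mathrm{side}(\emptyset)=\{v\}$. The clusters of $J\cup\mathrm{side}(J)$ partition $A_v$. Put
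$$\Gamma_J=\bigotimes_{u\in J}\partial_u\otimes\bigotimes_{z\in\mathrm{side}(J)}\Lambda_z.$$

We have $I=\sum_J\Gamma_J$. This is clear at a leaf. At an internal vertex $v$, take the tensor product of the identities for its children. The term in which all their antichains are empty is $\bigotimes_z\Lambda_z=\Gamma_\emptyset+\Gamma_{\{v\}}$. The other terms give the remaining antichains.

Given the states at $J\cup\mathrm{side}(J)$, the corresponding clusters are independent. Hence
$$\|\nu_{v,b}\Gamma_J\|\le(4n)^{-|J|}(1+\delta_0)^n\le2(4n)^{-|J|}.$$
There are at most $n^i$ antichains of size $i$. The terms with $|J|>j$ therefore contribute at most $2\sum_{i>j}4^{-i}\le2^{-j}$.

If some $u\in J$ has depth at least $L$, the marginal in the lemma sums over all of $A_u$. That term vanishes, because the coefficients of $\partial_u$ sum to zero.

Let $\Lambda_v^*$ be the sum of the remaining terms. There are at most $(2n)^j$ of them. Each expands into at most $2^j$ tensor products of at most $\Delta jL$ operators $\Lambda_z$. This gives the order and weight bounds. ∎

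**D.3 Completing the proof.** We return to $T^{(t)}$. If $B$ is empty, the empty tuple suffices. Otherwise let $B'$ be the set of leaves in $B$ within distance $L$ of the parent of $v$.

**(1) Removing distant leaves.** Condition on any set of leaves, and consider the path from the parent of $v$ to an unconditioned leaf. Its states form a Markov chain. Each transition is proportional to $Q(a,b)y(b)$, where $Q$ is a matrix of the model or its transpose and $y\ge0$. Since $\gamma\le Q(a,b)\le1$, every row dominates $\gamma y/\|y\|$. After $L$ steps, the laws from any two starting states are thus within $2(1-\gamma)^L$.

Revealing the leaves of $B\setminus B'$ one at a time now gives
$$\mathbf E\,\|\mathrm{Law}(G\mid X_B)-\mathrm{Law}(G\mid X_{B'})\|\le2n(1-\gamma)^L.$$
The left side is exactly the error in the joint law of $(G,X_B)$ caused by redrawing $X_{B\setminus B'}$ given $X_{B'}$ alone. Each value of $G$ has probability at least $\gamma$. Writing $\omega'$ for the marginal of $\omega$ on $B'$, we obtain
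$$\|\omega\|\le\|\omega'\|+\frac{2n}{\gamma}(1-\gamma)^L\|c\|.\tag{8}$$

**(2) Reconstructing nearby leaves.** Partition $B$ into *blocks*: the maximal clusters contained in $B\setminus\{t\}$, together with $\{t\}$ if $t\in B$. The parent of each block is an ancestor of $v$ or of $t$. So at most $2\Delta L$ blocks meet $B'$.

Every block other than $\{t\}$ is a cluster $A_z$ of $T^{(t-1)}$. Apply $\Lambda_z^*$ to each such block meeting $B'$, apply the identity to $\{t\}$ if it meets $B'$, and take the marginal on $B'$. The resulting map $\Lambda$ is a combination of kernels, with weight at most
$$K=(4nK_0)^{2\Delta^2jL^2}.$$
Each kernel reads at most $s=2\Delta^2jL^2s_0$ library statistics supported in $B$. Hence $\|\omega\Lambda\|\le K\max_\psi\|\psi(\omega)\|$.

Given their top states, the blocks are independent of each other and of $G$. Lemma 11 therefore gives
$$\|\omega\Lambda-\omega'\|\le\big((1+2^{-j})^{2\Delta L}-1\big)\|c\|.\tag{9}$$
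Choose $L,j=O(\log(n/\xi))$ so that the coefficients of $\|c\|$ in (8) and (9) are each at most $\xi/2$. This proves Theorem 4. ∎

## E Proof of Theorem 5

**Lemma 12** *Suppose the library is $\alpha$-good and $U$ is a cluster of $T^{(t)}$. Let $Q$ be any model on $[t]$ with a subtree $\theta$ on $U$, and obtain $Q'$ by grafting $\theta'$ in its place. If $\mathrm{dist}(\theta,\theta')\le3\tau$ and $\mathrm{score}(\theta')\ge\mathrm{score}(\theta)-\eta/2$, then*
$$\mathbf E\ln Q'(X_{[t]})\ge\mathbf E\ln Q(X_{[t]})-2\eta.$$

**Proof:** Put $B=[t]\setminus U$. Let $o(x_B)\in\mathbf R^k$ list the joint probabilities under $Q$ of $x_B$ and each state of the parent of $\theta$. This vector is the same under $Q'$. With $\bar o=o/\|o\|$,
$$\ln Q(x)=\ln\theta(x_U)+\ln(k\|o(x_B)\|)+\ln\langle w_\theta(x_U),\bar o(x_B)\rangle.$$
The inner product lies in $[\gamma/k,1]$. By the choice of $d$,
$$-\ln\langle w_\theta,\bar o\rangle=\sum_{i=1}^d\frac{\langle w_\theta,\mathbf 1-\bar o\rangle^i}{i}+\text{a remainder in }[0,\eta/4].$$

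Let $Z_1,\dots,Z_d$ be the draws defining the sketch. Given $x$, the sum above is the expectation of
$$\sum_{i=1}^d\frac1i\prod_{l\le i}(1-\bar o_{Z_l}).$$
Given the counts, the order of the draws is uniform. So the sum is also the conditional expectation of $h(N_\theta,x_B)$, where $0\le h\le d$ and $h$ does not depend on $\theta$.

Let $G$ be the state of the true parent of $U$. For each sketch value $y$, apply Theorem 4 with
$$c_a=\Pr[N_\theta=y,G=a]-\Pr[N_{\theta'}=y,G=a].$$
Sketches are independent of $X_B$ given $G$, and the norms of these vectors sum to at most $2$. Summing over $y$ gives
$$\|\mathrm{Law}(N_\theta,X_B)-\mathrm{Law}(N_{\theta'},X_B)\|\le3DK\tau+2\xi=\eta/d.$$
The expectation of $h$ thus changes by at most $\eta$. The total decrease is at most $\eta/2+\eta+\eta/4\le2\eta$. ∎

**Lists of true clusters are not emptied.** Let $U=A_v$. Associate with each candidate the $kD$ or fewer numbers $\Pr[N_\theta=y\mid H_v=b]$. If two candidates agree in all of them within $\tau/D$, their distance is at most $\tau$. Listed models have pairwise distances greater than $\tau$. Hence there are at most $M$ of them.

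**Each list contains a good model.** Start from $p^{(t)}$ and visit the vertices $u$ of the subtree of $v$, children first. When we reach $u$, the subtrees at its children have already been replaced by listed models.

Round $P_u$ to $\mathcal P$, which changes every log-probability by at most $\eta$. The subtree at $u$ is now a candidate for $A_u$. By the pruning rule, some listed model is within distance $3\tau$ of it and has score at most $\eta/2$ lower. Graft that model, which costs at most $2\eta$ by Lemma 12.

There are fewer than $2n$ steps, so the final model $p'$ satisfies $\mathrm{KL}(p^{(t)}\|p')\le6n\eta$. It is $p^{(t)}$ with a listed model $\theta$ grafted at $v$.

**The next library is good.** Put $B=[t]\setminus A_v$, and let $G$ be the state of the parent of $v$. Pinsker's inequality gives
$$\mathbf E\,\|p^{(t)}(\cdot\mid X_{A_v})-p'(\cdot\mid X_{A_v})\|\le2\|p^{(t)}-p'\|\le2\sqrt{12n\eta}.$$
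Grafting leaves the law of $(G,X_B)$ unchanged, so
$$p'(x_B\mid x)=\frac{\sum_aw_\theta(x)_a\Pr[G=a,X_B=x_B]}{\sum_aw_\theta(x)_a\Pr[G=a]}.$$
The denominator is at least $\gamma$. Two inputs with the same rounded message therefore give conditional laws within $2\eta/\gamma$. By Lemma 7(a) and (1), the rounded message has loss at most $4\sqrt{12n\eta}+4\eta/\gamma\le\alpha$. ∎

## F Putting it all together

**Proof of Theorems 1 and 2:** Run GAP with $\mathcal C_t=\{U\cap[t]:U\in\mathcal C\}\setminus\{\emptyset\}$. If all estimates are accurate, Theorem 5 applies to every round by induction. The list for $[n]$ then contains a model with divergence at most $6n\eta$. The output has divergence at most $6n\eta+\eta/2\le\epsilon$.

For the running time, we have
$$d=O(\lambda^2),\qquad s,\ \ln K,\ \ln(1/\tau)=O(\lambda^7),\qquad \ln M=O(\lambda^{2k+7}).$$
A library has at most $|\mathcal C|M+n$ members. Each set has at most $\Delta(|\mathcal C|M)^\Delta|\mathcal P|$ candidates. The number of tuples is at most
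$$(|\mathcal C|M+n+1)^s=|\mathcal C|^{O(\lambda^7)}\exp(O(\lambda^{2k+14})).$$

Each joint law to be estimated has at most $D(k+1/\eta)^{ks}$ entries. Each log-probability lies in $[-n\ln(1/\gamma),0]$. Give the $i$th batch of fresh samples failure probability $\delta/(2i^2)$. Hoeffding's inequality and a union bound then provide all estimates within the claimed time. This proves Theorem 2. Taking $\mathcal C$ to be the intervals proves Theorem 1. ∎

**Proof of Theorem 3:** Let $\mathcal C_t$ consist of $\{t\}$ and the sets $U$ and $U\cup\{t\}$, for every survivor $U$ of round $t-1$. Run round $t$, and let $z$ be the best estimated score on $[t]$. This run supplies the next library.

For each $U\in\mathcal C_t$, repeat the round with one restriction: a partition of a set strictly containing $U$ must have a part containing $U$. Every resulting model on $[t]$ has $U$ as a cluster. Let $U$ survive if one of these models has estimated score at least $z-7n\eta$.

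Suppose inductively that $\mathcal C_t$ contains all true clusters. Let $z^*$ be the score of $p^{(t)}$, which is the maximum possible score. Theorem 5 gives
$$z^*-6n\eta-\eta/4\le z\le z^*+\eta/4.$$
If $U$ is a true cluster, the restriction permits all true partitions. The same lower bound then holds for its restricted run, so $U$ survives. By Section 4, $\mathcal C_{t+1}$ contains all true clusters.

Conversely, every survivor is a cluster of a model with score at least $z^*-14n\eta$. By (1) it is plausible. Hence $|\mathcal C_t|\le2\,\mathrm{amb}(p,\epsilon)+1$ for all $t$, and the preceding analysis applies. ∎

## G Proof of Theorem 6

Identify the four states with pairs of signs. The *value* of a state is the product of its signs. Let $r=\lfloor\log_2n\rfloor$ and take $S\subseteq[n]$ of size $r$. Let $\chi_S(x)$ be the product of the values of the leaves in $S$. We construct an ordered model with distribution
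$$p_S(x)=4^{-n}\big(1+16^{-r}\chi_S(x)\big).$$

Split $[n]$ into $r$ intervals, each containing one member of $S$. On each interval, choose an ordered binary tree in which that member has depth at most two. Join these trees in order using $r-1$ further vertices, which we call *joins*. Call a vertex *active* if its cluster meets $S$. There are fewer than $4r$ active vertices.

Each active vertex has a prescribed value. For the root it is $+1$. For the two children of a join, it is the first and the second sign of the join's state, respectively. For any other active vertex, it is the value of its parent.

With probability $1/2$, a nonroot active vertex chooses uniformly between the two states of its prescribed value. Otherwise it chooses uniformly among all four. The root does the same, with its probability chosen so that the product over all active vertices is $16^{-r}$. This probability is at most $1/2$. Inactive vertices choose uniformly. All transition probabilities are at least $1/8$.

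Given the value of a join, each of its signs has mean zero, and their product is that value. Induction from the leaves shows that the product of the values over a nonempty subset of $S$ has mean zero unless the subset is $S$, in which case the mean is $16^{-r}$. The remaining randomness at the leaves is independent and uniform. So the distribution is $p_S$.

For distinct $S,S'$ we have $\|p_S-p_{S'}\|=16^{-r}\ge n^{-4}$. For large $n$, Pinsker's inequality shows that a hypothesis is within KL divergence $n^{-9}$ of at most one of them.

Fix the learner's random choices, and answer every query by its mean under the uniform distribution. The $\chi_S$ are orthonormal. By Bessel's inequality, each answer is invalid for at most $\tau^{-2}$ sets $S$. A learner making $Q$ queries therefore succeeds for at most $Q/\tau^2+1$ sets, against the oracle that gives the uniform answer whenever it is valid. Averaging over its random choices gives
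$$Q/\tau^2+1\ge\frac23\binom nr=n^{\Omega(\log n)}.\qquad∎$$
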